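# Floating Point Flows in Large Networks: A Tight Quadratic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Althaus and Mehlhorn compute nearly maximum flows in floating point arithmetic when the number $m$ of edges is small compared with the largest mantissa $M$. We determine how far such a guarantee can be extended to larger networks. We consider binary floating point numbers with unbounded exponent and require exact flow conservation. On directed networks with $n\ge M$ vertices, the worst-case ratio between the maximum flow and the best floating point flow is $\Theta((n/M)^2)$. For $n\ge 8M$ and $2n\le m\le n^2/8$ the ratio is $\min\{m/M,(n/M)^2\}$, up to a factor $O(\log(n/M))$. On undirected networks with $n\ge M$ it lies between $\Omega(n/M)$ and $O((n/M)\log n)$. The lower bounds concern the output alone and hence apply to every algorithm.

## 1 Introduction

A flow algorithm that uses floating point numbers faces two difficulties: its operations are rounded, and its answer must fit the number format. Careful computation can overcome the first. We study the second, which no algorithm can avoid.

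Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges, source $s$, sink $t$, and non-negative capacities $c$. Parallel edges are allowed. Fix a mantissa length $p\ge2$ and put $M=2^p$. A *float* is a number $a2^k$ with integers $a,k$ and $|a|\le M$. The exponent is unrestricted, and a power of two may have a negative exponent. A function $f$ on the edges is a *floating point flow* if

(1) $0\le f(e)\le c(e)$ for every edge $e$,

(2) inflow and outflow agree exactly at every vertex other than $s$ and $t$, and

(3) every $f(e)$ is a float.

We write $|f|$ for the net outflow of $s$ and $f^*$ for an ordinary maximum flow, and we assume $|f^*|>0$. The *gap* of the network is the infimum of $|f^*|/|f|$ over floating point flows of positive value. We write $\log$ for the binary logarithm.

Althaus and Mehlhorn [AM97] scale the capacities to integers that fit into the mantissa. They obtain a floating point flow with relative error $O(m/M)$, provided $m$ is at most about $M/4$. (Their $M$ is ours minus one.) What happens in larger networks? Two simple observations give first bounds.

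1. Scaling still shows that the gap is at most $4\max\{1,m/M\}$. Let $\eta$ be the largest power of two not exceeding $|f^*|/(2m)$. With capacities $\lfloor c(e)/\eta\rfloor$, every cut has capacity at least $m$. Take an acyclic integral flow of value $\min\{m,M\}$ and multiply it by $\eta$.

2. The gap can be $(n-2)/M$. Join $s$ by unit edges to $b_1,\dots,b_{n-2}$ and add a path $b_1,\dots,b_{n-2},t$ of large capacity. The flow along the path changes by at most one at each vertex, and the next float after $M$ is $M+2$. So the flow never exceeds $M$. This is the familiar stagnation of a running sum; see [Hig02] for floating point summation.

For dense networks these bounds are about $n^2/M$ and $n/M$. Neither is the truth. We prove the following.

- For $n\ge M$ the largest gap of a network with $n$ vertices is $\Theta((n/M)^2)$ (Theorems 1 and 3).
- Let $n\ge8M$ and $2n\le m\le n^2/8$. If $m\le n(n/M)^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the largest gap is $\Theta(m/M)$, so plain scaling is optimal in the worst case. If $m\ge(n^2/M)\log(n/M)$, it is $\Theta((n/M)^2)$. In between, our bounds differ by a factor $O(\log(n/M))$ (Theorems 2 and 3).
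- For $n\ge M$ and no parallel edges, the ratio $O(p^4(n/M)^2)$ can be achieved in polynomial time. On undirected networks with $n\ge M$, the ratio $O((n/M)\log n)$ can be achieved in polynomial time (Theorem 4). These algorithms use exact arithmetic internally.

The condition $n\ge M$ means $n\ge2048$ in half precision and $n\ge2^{24}$ in single precision. In double precision it is of theoretical interest only.

The lower bound places a bipartite graph between two running sums, which confine half of the flow to $O(M)$ vertices on each side. For the upper bound we generalize the bottleneck estimate of [AM97] from single edges to bundles of short paths. We then make every bundle along a bottleneck path carry exactly the same power of two, so that losses do not accumulate.

We know of no published lower bounds on the gap. Dyadic linear programming [ACGT23] asks for solutions with finite binary expansions, but does not fix the mantissa length. The $k$-splittable flow problem [BKS05] restricts the number of paths, whereas a floating point flow may use arbitrarily many. We use flow decomposition, the integrality theorem and the cut condition for supplies and demands as presented in [AMO93].

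## 2 Networks with a Large Gap

A running sum that stays within the floats does most of its growing in few steps.

**Lemma 1** *Let $0=y_0\le y_1\le\dots\le y_N=X$ be floats. There is a set $I$ of at most $2M$ indices such that $\sum_{i\notin I}(y_i-y_{i-1})\le X/4$.*

**Proof:** Let $I$ consist of the indices with $y_i>y_{i-1}$ and $y_i>X/4$. The other increments sum to at most $X/4$.

The floats in $[2^k,2^{k+1}]$ are the multiples of $2^{k+1}/M$. Hence any two floats $0\le x<y$ satisfy $x\le(1-1/M)y$. The values $y_i$ with $i\in I$ are distinct and lie in $(X/4,X]$. Thus $(1-1/M)^{|I|-1}>1/4$, and $|I|<1+M\ln4\le2M$. ∎

Let $H$ be a bipartite graph with sides $\{a_1,\dots,a_N\}$ and $\{b_1,\dots,b_N\}$ and with $|H|$ edges. Figure 1 defines an acyclic network $G_H$ with $2N+2$ vertices and $|H|+2N$ edges.

```
   s ===> a_N ===> ... ===> a_2 ===> a_1
           |                 |        |
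         [     edges of H, capacity 1     ]
           |        |                 |
           v        v                 v
          b_1 ===> b_2 ===> ... ===> b_N ===> t
```

*Figure 1: The network $G_H$. The edges of $H$ are directed downwards and have capacity one. The capacity of the edges on the two horizontal paths is a power of two that is at least $|H|$. A maximum flow saturates $H$ and has value $|H|$.*

Let $\kappa(H)$ be the largest number of edges of $H$ between a set of at most $2M$ upper vertices and a set of at most $2M$ lower vertices.

**Lemma 2** *Every floating point flow in $G_H$ has value at most $2\kappa(H)$.*

**Proof:** Let $X$ be the value of the flow and let $y_i$ be the flow entering $a_i$, with $y_0=0$. Then $y_N=X$, and $a_i$ sends $y_i-y_{i-1}\ge0$ into $H$. By Lemma 1 there is a set $I$ of at most $2M$ upper vertices such that the other upper vertices together send at most $X/4$ into $H$.

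Apply Lemma 1 also to the flows leaving $b_1,\dots,b_N$. This gives a set $J$ of at most $2M$ lower vertices such that the other lower vertices together receive at most $X/4$ from $H$. The unit edges from $I$ to $J$ therefore carry at least $X/2$. ∎

Put $N=\lfloor(n-2)/2\rfloor$ and let $H$ be complete. The maximum flow is $N^2$, and no floating point flow exceeds $8M^2$. After adding an isolated vertex if $n$ is odd, we have the following result.

**Theorem 1** *For every $n\ge4$ there is an acyclic network with $n$ vertices, no parallel edges and power-of-two capacities whose gap is at least $(n-3)^2/(32M^2)$.*

For example, with $p=8$ and $N=8192$, every floating point flow carries less than one percent of the maximum.

We turn to networks with a prescribed number of edges. Assume $n\ge8M$ and $2n\le m\le n^2/8$, and define
$$\tau=\frac{\log(n/M)}{\log\bigl(2+n^2/(mM)\bigr)}.$$
Then $1\le\tau\le\log(n/M)$. Keep $N$ as above and put $m_0=m-2N$, so that $m/2\le m_0\le N^2$. Choose $H$ uniformly among the bipartite graphs with $m_0$ edges. Put
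$$k=2M,\qquad \lambda=\frac{km_0}{N^2},\qquad r=\frac{\mathrm eN}{k},\qquad
d=\left\lceil\max\left\{3,\ 8\lambda,\ \frac{2\ln r}{\max\{1,\ln(1/\lambda)\}}\right\}\right\rceil .$$
Since $d>\mathrm e$ and $d>\mathrm e^2\lambda$, we have $\ln(d/(\mathrm e\lambda))>\max\{1,\ln(1/\lambda)\}$. Hence $(\mathrm e\lambda/d)^d<r^{-2}$. The probability that some $k$ upper and $k$ lower vertices span at least $kd$ edges is at most
$$\binom Nk^2\binom{k^2}{kd}\left(\frac{m_0}{N^2}\right)^{kd}\le r^{2k}\left(\frac{\mathrm e\lambda}{d}\right)^{kd}<1 .$$
As $k\le N$, some $H$ has $\kappa(H)<kd$. By Lemma 2 the gap of $G_H$ is then at least $m/(8Md)$. Finally, $\lambda=\Theta(mM/n^2)$ and $\ln r=\Theta(\log(n/M))$, so $d=O(\tau+mM/n^2)$. This proves our second lower bound.

**Theorem 2** *Let $n\ge8M$ and $2n\le m\le n^2/8$. There is an acyclic network with $n$ vertices, $m$ edges, no parallel edges and power-of-two capacities whose gap is*
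$$\Omega\left(\min\left\{\frac{m}{\tau M},\ \frac{n^2}{M^2}\right\}\right).$$
*The implied constant is absolute.*

If $m\le n(n/M)^{1-\varepsilon}$, then $\tau\le1/\varepsilon$ and the bound is $\Omega(\varepsilon m/M)$. This matches scaling. If $m\ge(n^2/M)\log(n/M)$, the bound is $\Omega((n/M)^2)$. We match this in the next two sections.

## 3 Bottleneck Paths with Long Steps

Fix an acyclic maximum flow $f^*$ and a decomposition of it into weighted $s$–$t$ paths. Let $h\ge1$ be an integer. For distinct vertices $u,v$, let $w_h(u,v)$ be the total weight of the paths that visit $u$ and, at most $h$ edges later, $v$. The portions of these paths from $u$ to $v$, with their weights, form the *bundle* of $(u,v)$. It is a $u$–$v$ flow of value $w_h(u,v)$ and is bounded by $f^*$ on every edge.

Let $B_h$ be the largest number for which there is a sequence $s=u_0,u_1,\dots,u_r=t$ with $w_h(u_{i-1},u_i)\ge B_h$ for all $i$. The next lemma extends the cut argument of [AM97, Lemma 1]. Its bound has the same form as the bound $O((n/h)^2)$ of Even and Tarjan [ET75] on the flow in a simple unit-capacity network with $s$–$t$ distance $h$.

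**Lemma 3** $\displaystyle |f^*|\le\frac{(n+2h)^2}{2h^2}\,B_h$.

**Proof:** Let $S$ be the set of vertices that can be reached from $s$ through pairs with $w_h>B_h$. Then $t\notin S$, and $w_h(u,v)\le B_h$ whenever $u\in S$ and $v\notin S$.

Consider a path $v_0,\dots,v_\ell$ of the decomposition. Put $v_i=s$ for $i<0$ and $v_i=t$ for $i>\ell$. Call an index pair $(i,j)$ *crossing* if $1\le j-i\le h$, $v_i\in S$ and $v_j\notin S$. For each $d\le h$, the subsequence in any residue class modulo $d$ starts in $S$ and ends outside $S$. So there are at least $d$ crossing pairs with $j-i=d$, and at least $h^2/2$ in all.

A crossing pair has $j\ge1$ and $i\le\ell-1$, and hence $i\ge1-h$ and $j\le\ell+h-1$. Put $\nu(s)=\nu(t)=h$ and $\nu(v)=1$ for all other vertices. Since the path is simple, a vertex pair $(u,v)$ arises from at most $\nu(u)\nu(v)$ crossing pairs. If it arises at all, the path contributes to $w_h(u,v)$. Summing over the weighted paths gives
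$$\frac{h^2}{2}|f^*|\le\sum_{u\in S,\ v\notin S}\nu(u)\nu(v)\,w_h(u,v)\le\nu(S)\,\nu(V\setminus S)\,B_h\le\frac{(n+2h)^2}{4}B_h .\qquad∎$$

In particular $B_h>0$. Take a sequence $u_0,\dots,u_r$ that attains it, and call the bundles of its consecutive pairs the *bottleneck bundles*. The sequence increases in any topological order of the support of $f^*$. Every edge of the $i$-th bundle has its tail in the interval $[u_{i-1},u_i)$ of that order. Therefore *the bottleneck bundles are edge-disjoint*. If each of them contains a floating point flow of the same value $X$, the union of these flows is a floating point $s$–$t$ flow of value $X$.

## 4 A Floating Point Flow of Prescribed Value

To obtain equal values we use the following theorem of Olson [Ols69]. If $q_1,\dots,q_k$ are positive integers that are powers of the same prime, then every sequence of more than $\sum_i(q_i-1)$ elements of $\mathbb Z_{q_1}\oplus\dots\oplus\mathbb Z_{q_k}$ has a non-empty subsequence with sum zero.

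Alon, Friedland and Kalai [AFK84] used this theorem to find subgraphs with divisible degrees. Fixing the length of the subsequence by an extra coordinate is also a known device; see, e.g., [He15, Lemma 8].

**Lemma 4** *Let $X$ be a power of two. Let $g$ be a sum of weighted simple $u$–$v$ paths, each with at most $M/4$ edges, of total weight greater than $2X$. Then there is a floating point $u$–$v$ flow $f\le g$ of value exactly $X$.*

**Proof:** Choose a power of two $\eta\le X$ so small that the total weight remains at least $2X$ when all weights are rounded down to multiples of $\eta$. Put $Q=X/\eta$. We can then list $2Q-1$ paths, with repetitions, such that sending $\eta$ along each of them gives a flow bounded by $g$.

Let $\ell_e$ be the number of listed paths that use $e$. Let $q_e\ge1$ be the least power of two with $\ell_e\le Mq_e$. Then $q_e-1\le2\ell_e/M$, so
$$\sum_e(q_e-1)\le\frac2M\cdot\frac M4\,(2Q-1)<Q .$$
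Represent a listed path by the element of $\mathbb Z_Q\oplus\bigoplus_e\mathbb Z_{q_e}$ that consists of a $1$ followed by its incidence vector. Since $(Q-1)+\sum_e(q_e-1)<2Q-1$, Olson's theorem gives a non-empty sublist with sum zero. Its length is divisible by $Q$ and less than $2Q$, and hence equals $Q$.

Send $\eta$ along each path of the sublist. The value is $Q\eta=X$. The flow on $e$ is a multiple of the power of two $q_e\eta$ and is at most $Mq_e\eta$, so it is a float. ∎

Now take $h=M/4$ and let $X$ be the largest power of two with $2X<B_h$. Then $X\ge B_h/4$. Lemma 4 applies to every bottleneck bundle, so the network has a floating point flow of value $X$. Lemma 3 gives $|f^*|/X\le2(n/h+2)^2$. We have reached our main result.

**Theorem 3** *Every directed network with $n$ vertices has gap at most $32\,(n/M+1/2)^2$, regardless of its capacities and its number of edges. Together with Theorem 1, this shows that for $n\ge M$ the largest gap is $\Theta((n/M)^2)$.*

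The result can also be read as a statement about precision. For $72\le\alpha\le n^2$, the shortest mantissa that guarantees gap at most $\alpha$ on all networks with $n$ vertices has $\log n-\frac12\log\alpha\pm O(1)$ bits.

## 5 A Polynomial Rounding Scheme

The proof of Lemma 4 does not yield an efficient algorithm. We now give a substitute that loses logarithmic factors and also handles undirected networks. It repeatedly removes sparse cuts and charges the loss to the smaller side, as is usual in graph clustering [KVV04]. In this section capacities are rational numbers written in binary.

Let $g$ be a rational acyclic $u$–$v$ flow on $n'$ vertices. Let $\delta_1>\dots>\delta_k$ be powers of two, and assign one of them to each edge $e$ as its *grain* $\delta(e)$. Let $V_i$ be the set, possibly empty, of endpoints of edges of grain $\delta_i$.

**Lemma 5** *Let $X$ be a positive multiple of $\delta_1$, and let $K_1,\dots,K_k$ be positive integers with*
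$$\sum_i\frac1{K_i}\le\frac14\qquad\text{and}\qquad\log n'\cdot\sum_iK_i\delta_i|V_i|\le\frac{|g|}2 .$$
*In polynomial time one can find a $u$–$v$ flow $f$ of value $X$, possibly negative on some edges, such that every $f(e)$ is a multiple of $\delta(e)$ and*

*(a) $|f(e)|\le(2X/|g|+1/4)\,g(e)+\delta(e)$ for every edge,*

*(b) $0\le f(e)\le X$ for every edge of grain $\delta_1$, and*

*(c) $f\ge0$ if $X\ge|g|/4$.*

**Proof:** Decompose $g$ into paths. We shall delete some of them. We write $g'$ for the sum of the surviving paths and ignore edges with $g'(e)=0$. Call an edge *$i$-fine* if its grain is less than $\delta_i$. For each $i$ we maintain a partition $\mathcal P_i$ of the vertices such that no $i$-fine edge joins different parts. Initially every partition has one part.

An *attempt* starts from $f=(X/|g'|)\,g'$ and runs stages $i=1,\dots,k$. At the start of stage $i$, the function $f$ satisfies conservation, has value $X$, and is a multiple of $\delta(e)$ on each edge of grain greater than $\delta_i$. The stage has two steps.

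*Rounding.* Let $x(z)$ be the net outflow of vertex $z$ over $i$-fine edges. It sums to zero on every part of $\mathcal P_i$. Form an auxiliary graph by removing the $i$-fine edges, adding a node for each part, and joining every $z$ to the node of its part by an edge with value $x(z)$. This is again a signed flow of value $X$. By the integrality theorem, all its values can be rounded to adjacent multiples of $\delta_i$ while preserving conservation and the value. Values that are already multiples stay fixed.

Adopt the rounded values on the edges of grain $\delta_i$, and let $b(z)$ be the change in $x(z)$. Then $|b(z)|\le\delta_i$, and $b$ sums to zero on every part. For $z\notin V_i$, conservation shows that $x(z)$ was already a multiple of $\delta_i$, so $b(z)=0$.

*Repair.* By a flow computation, look for changes on the $i$-fine edges, of absolute value at most $g'(e)/K_i$, that have net outflow $b(z)$ at each $z$. If they exist, add them to $f$. This restores conservation and ends the stage.

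Otherwise the cut condition fails in some part of $\mathcal P_i$. We obtain a split of that part into sets $S$ and $T$ such that the total of $g'$ over the $i$-fine edges between them is less than
$$K_i|b(S)|=K_i|b(T)|\le K_i\delta_i\min\{|S\cap V_i|,|T\cap V_i|\}.$$
Delete all paths through these edges, replace the part by $S$ and $T$, and begin a new attempt.

Charge the deleted weight to the vertices of $V_i$ on the side that has fewer of them, at most $K_i\delta_i$ to each. For a given $i$, a vertex is charged at most $\log n'$ times. Thus $|g'|\ge|g|/2$ throughout. Each failed attempt refines a partition, so one of the first $kn'$ attempts succeeds.

In the successful attempt an edge $e$ starts with value $(X/|g'|)g'(e)$. Repairs change it by at most $g'(e)/4$ in total. It is then rounded once and never changed again. This gives (a) and (c). An edge of grain $\delta_1$ takes part in no repair, and its starting value lies in $[0,X]$ because $g'$ is acyclic. This gives (b). ∎

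We first apply the lemma to a directed network with $n\ge M$ and no parallel edges. Let $\eta$ be the largest power of two not exceeding $|f^*|/(2n^2)$, and pass to the capacities $\lfloor c(e)/\eta\rfloor$. The new maximum flow has value at least $n^2$. If $M<192p^2$, sending $\eta$ along one of its paths gives ratio at most $4n^2=O(p^4(n/M)^2)$.

Otherwise let $h$ be the largest power of two not exceeding $M/(192p^2)$. Compute the bottleneck bundles from an integral path decomposition. Since $(n+2h)^2\le2n^2$, Lemma 3 gives $B_h\ge h^2$. From each bundle take a subflow $g$ consisting of $h^2$ unit paths.

The support of $g$ has at most $M^3$ vertices. On it, let $\delta(e)$ be the least power of two that is at least $g(e)/M$. At most $2p$ grains occur, and
$$\sum_i\delta_i|V_i|\le2\sum_e\delta(e)\le\frac{4h|g|}{M}.$$
Hence Lemma 5 applies with $K_i=8p$ and $X=h^2/4$. By (a) and (c),
$$0\le f(e)\le(3/4+2/M)\,g(e)\le g(e)\le M\delta(e),$$
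so $f$ is a floating point flow inside the bundle. Joining these flows and multiplying by $\eta$ gives value $h^2\eta/4\ge h^2|f^*|/(16n^2)$. The ratio is again $O(p^4(n/M)^2)$.

Next consider an undirected network with $n\ge M$. Here an edge may be used in either direction, so condition (1) becomes $|f(e)|\le c(e)$. Orient the edges along an acyclic maximum flow $g$ and discard those it does not use. Let $\delta_1$ be the largest power of two not exceeding $|g|/(192\,n\log n)$. Put
$$\delta_i=2^{1-i}\delta_1,\qquad K_i=8i^2,\qquad X=M\delta_1 .$$
Let $\delta(e)$ be the smaller of $\delta_1$ and the least power of two that is at least $g(e)/M$. We have $\sum_i1/K_i<1/4$ and $\sum_iK_i\delta_i|V_i|\le96n\delta_1$, so Lemma 5 applies.

Since $X\le|g|/8$ and $\delta(e)\le g(e)/2$, property (a) gives $|f(e)|\le g(e)$. Moreover $|f(e)|\le M\delta(e)$. For edges of grain $\delta_1$ this is (b), and for the others it follows from $g(e)\le M\delta(e)$. Thus $f$ is a floating point flow, and its value exceeds $M|g|/(384\,n\log n)$. The two applications give our last theorem.

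**Theorem 4** *Let $n\ge M$. Using exact arithmetic, one can compute in polynomial time a floating point flow $f$ with*

- *$|f^*|/|f|=O(p^4(n/M)^2)$ in a directed network without parallel edges, and*
- *$|f^*|/|f|\le384\,(n/M)\log n$ in an undirected network.*

The second observation of the introduction does not use the directions of the edges. The undirected bound is therefore optimal up to a factor $O(\log n)$, and the quadratic growth in Theorem 1 is specific to directed networks.
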